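\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ec}{\mathcal{E}}

\begin{document}

\title{The Shuffle Load of Cascaded Coded Distributed Computing on Heterogeneous Hypercuboids and Product Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Woolsey, Chen and Ji gave a hypercuboid design for cascaded coded distributed computing on heterogeneous networks, in which each file and each function is held by $r$ nodes. They bounded its optimal communication load within a factor of $8/3$. For their file mapping and function assignment, with long independent intermediate values and no helper node, we determine the optimal load of every hypercuboid within an additive $1/r^2$. The answer is a water-filling formula, and the converse covers nonlinear and interactive shuffles. When the transmitting nodes have equal storage, which holds whenever the shortest side length $m$ occurs at least $m^2$ times, we find the optimal linear load exactly and show that nonlinear shuffles can save at most a further $(1-1/m)^r$. We then consider products of symmetric clusters with arbitrary sizes and replication factors. We determine their optimal load within a factor of $r/(r-1)$, and exactly, over all shuffles, when one cluster requests sufficiently little. As a consequence, among hypercuboids with $mr$ nodes and $r>m(2m-1)$, heterogeneity strictly increases the optimal load.
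\end{abstract}

\section{Introduction}

Coded distributed computing (CDC) \cite{li} lowers the traffic of a MapReduce job by mapping each file at $r$ nodes. The nodes then exchange coded intermediate values (IVs) over a shared link. In \emph{cascaded} CDC each Reduce function is computed at $s$ nodes, so that its output is already replicated when the next job starts. Li \emph{et al.} found the optimal load for identical nodes when every set of $s$ nodes shares the same number of functions.

Woolsey, Chen and Ji \cite{wcj} brought cascaded CDC to heterogeneous networks, building on their design for $s=1$ \cite{wcj1}. They arrange the nodes along the $r$ sides of a hypercuboid, of lengths $m_1,\ldots,m_r$. Their shuffle has load
\begin{equation}\label{eq:Lc}
L_{\rm c}=\frac12-\frac1{2\prod_i m_i}+\frac1{4r-2}\prod_i\Big(1-\frac1{m_i}\Big),
\end{equation}
and they prove that this is within a factor of $8/3$ of the best shuffle for the same design. They leave open what the best shuffle is, and hence how heterogeneity really affects the load.

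Later cascaded schemes for homogeneous networks are asymptotically optimal among one-shot linear shuffles \cite{cheng}, or optimal within a factor of $2$ for their own placement \cite{zhang}. For arbitrary designs, the standard converse charges $d/(r+d-1)$ to an IV that $d$ nodes request \cite{li,yu,umbrella}. Wang and Wu \cite{wangwu} give sufficient conditions for meeting it by coding within each group of nodes. This converse averages over strong and weak nodes, and it is not tight on hypercuboids in general. Products of clusters were recently used for non-cascaded CDC in \cite{dynamic}, with guarantees of $2$ and $4$ among one-shot shuffles.

{\em Contributions:} We keep the file mapping and the function assignment fixed and optimize the Shuffle phase. IVs are independent and may be split into arbitrarily many pieces. Our results go beyond \cite{wcj} as follows.
\begin{itemize}
\item For every hypercuboid, a closed formula gives the optimal load within $1/r^2$ (Theorem~\ref{th:cuboid}(a)). Water-filling selects the sides with the most storage per node, and only these sides transmit.
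\item When the selected sides have equal length, we find the optimal linear load exactly, and the unrestricted optimum up to an exponentially small term (Theorem~\ref{th:cuboid}(b)). For fixed node classes, this covers every hypercuboid whose strongest class is large enough.
\item For products of symmetric clusters, which include the designs of both \cite{li} and \cite{wcj} and allow $r\ne s$, we determine the optimal load within $r/(r-1)$. We determine it exactly under an explicit condition on one cluster (Theorem~\ref{th:product}).
\item The homogeneous hypercuboid is the worst one under (\ref{eq:Lc}). Under optimal shuffling it is the best one with $mr$ nodes once $r>m(2m-1)$ (Corollary~\ref{cor}).
\end{itemize}

Several of our tools are known. Coded packets indexed by sets of messages, joint decoding and submodular converses are standard in index coding \cite{ak}. Our layered shuffle starts from coding within groups, as in \cite{li}, and its way of combining clusters is related to Cartesian products of placement delivery arrays \cite{cartesian}. Our converse leads to the recursion of a multi-armed bandit, which we solve with a Gittins index \cite{gittins} and Whittle's product formula \cite{whittle}. We prove the versions that we need.

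Section~\ref{sec:model} gives the model and Section~\ref{sec:scheme} the shuffles. Section~\ref{sec:load} states their loads and optimality, Section~\ref{sec:disc} compares them with earlier bounds, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\paragraph*{Notation Convention}
We write $[n]=\{1,\ldots,n\}$ and $x^+=\max(x,0)$, and we omit braces around one-element sets. An empty maximum is $0$, and $0/0=0$. Unless stated otherwise, probabilities refer to a uniformly chosen IV.

\section{Network Model and Problem Formulation}\label{sec:model}

There are $K$ nodes, $N$ files and $Q$ functions. Each pair of a function and a file has one IV, and the $QN$ IVs are independent uniform strings of $T$ bits. A node computes all IVs of the files it stores. It \emph{requests} those IVs of its functions that it has not computed.

In a shuffle, the nodes broadcast messages in a fixed order and with fixed lengths. A message may be any function of the sender's IVs and of earlier messages. Every node must recover what it requests. The load is the total number of bits divided by $QNT$. A shuffle is \emph{linear} if the IVs are vectors over a finite field and all messages are linear functions.

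\begin{defn}
In a \emph{product network}, the nodes form clusters $\Kc_1,\ldots,\Kc_P$ with integers $1\le r_i\le|\Kc_i|$ and $0\le s_i\le|\Kc_i|$. A file is stored at a set $R_1\cup\cdots\cup R_P$ and a function is assigned to a set $S_1\cup\cdots\cup S_P$, where $R_i,S_i\subseteq\Kc_i$, $|R_i|=r_i$ and $|S_i|=s_i$. All such sets are used equally often. Thus $r=\sum_ir_i$ and $s=\sum_is_i$. We let $L^*$ be the infimum of the load over all $T$ and all shuffles, and $L^*_{\rm lin}$ the infimum over linear shuffles.
\end{defn}

The design of \cite{li} has $P=1$. The \emph{hypercuboid} of \cite{wcj} has $P=r\ge2$ and $r_i=s_i=1$. We call its clusters \emph{sides}, and order their lengths $m_i=|\Kc_i|$ so that $m_1\ge\cdots\ge m_r\ge2$.

The \emph{group} of an IV is $U=\bigcup_i(R_i\cup S_i)$, the set of nodes that compute or request it. Its \emph{level} in cluster $i$ is $u_i=|U\cap\Kc_i|$. The levels in different clusters are independent.

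\begin{defn}
For integers $a\ge0$, let
\begin{gather*}
F_i(a)=\Pr(u_i\le a),\qquad B_i(a)=\E[u_i\mathbf 1\{u_i\le a\}],\\
W_i(a)=B_i(a)-r_iF_i(a),\qquad \gamma_i(a)=W_i(a)/B_i(a).
\end{gather*}
With independent variables $\xi_i$ uniform on $(0,1]$, the \emph{index} of cluster $i$ is $\Gamma_i=\gamma_i(\lfloor u_i/\xi_i\rfloor)$. For $\Oc\subseteq[P]$, put $G_\Oc=\E\max_{i\in\Oc}\Gamma_i$, and put $G=G_{[P]}$.
\end{defn}

Since $\gamma_i(a)=1-r_i/\E[u_i\mid u_i\le a]$ when $B_i(a)>0$, it is nondecreasing in $a$. Hence
\begin{equation}\label{eq:cdf}
\Pr(\Gamma_i\le x)=\E(1-u_i/a)^+\quad\text{if }\gamma_i(a-1)\le x<\gamma_i(a).
\end{equation}
On a hypercuboid, write $p_i=1/m_i$ and $\gamma_i=\gamma_i(2)=\frac{m_i-1}{2m_i-1}$. Then $\Gamma_i$ equals $0$ with probability $p_i/2$ and $\gamma_i$ otherwise, so
\begin{equation}\label{eq:Gcuboid}
G_{[k]}=\sum_{i=1}^k\frac{m_i-1}{\prod_{j\le i}(2m_j)}.
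\end{equation}

\section{Shuffling Across Rounds for Cascaded CDC}\label{sec:scheme}

The shuffle of \cite{wcj} has one round for each group size. Our two shuffles let the transmissions of small groups also carry IVs of larger groups. We begin with an example.

\subsection{A Square Inside a Cube}

\begin{example}
Take the sides $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$, and consider the IVs whose file and function are both at node $5$. Twelve of them are requested. The groups $\{1,3,4,5\}$, $\{2,3,4,5\}$, $\{1,2,3,5\}$ and $\{1,2,4,5\}$ have two each, and the large group $\{1,2,3,4,5\}$ has four. Coded pairs take six transmissions.

Instead, node $5$ sends one generic combination for each small group, formed from its two IVs \emph{and} the four IVs of the large group. It adds one combination of these four alone. Node $1$ ignores the symbol of $\{2,3,4,5\}$. It knows both IVs of $\{1,3,4,5\}$, so that symbol and the last one give the two IVs it needs from the large group. The two remaining symbols then give its other two requests. By symmetry, five transmissions suffice.
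\end{example}

\subsection{General Achievable Scheme for Hypercuboids}\label{sec:nested}

The \emph{direction} of an IV, or of its group, is $D=\{i:u_i=2\}$. It has probability $\pi(D)=\prod_{i\in D}(1-p_i)\prod_{i\notin D}p_i$.

{\bf Water-Filling:} Choose $h$ so that
\begin{equation}\label{eq:water}
\sum_{i=1}^r\alpha_i=1,\qquad\alpha_i=(2-p_i)(1-\gamma_i/h)^+.
\end{equation}
The \emph{core} $\Cc$ consists of the $n$ sides with $\gamma_i<h$. The \emph{outer} sides are $\Oc=[r-n]$. Each $\alpha_i$ equals $1$ at $h=1$, so $h$ is unique, $h<1$ and $n\ge2$. For a random IV, let $d=|D\cap\Cc|$. Solving (\ref{eq:water}) gives
\begin{equation}\label{eq:h}
h=\frac{\E d}{n-1+\E d},\qquad \frac13<h\le\frac23.
\end{equation}
We factor $\pi(E\cup D)=\pi_\Oc(E)\pi_\Cc(D)$ for $E\subseteq\Oc$ and $D\subseteq\Cc$.

{\bf Nested Group Shuffle Method:} For every group $U$, each node of $U$ sends generic linear combinations of all its computed IVs whose groups contain $U$. The amount depends only on the direction $D$ of $U$ and the side $j$ of the sender. Its total over all such groups and senders, divided by $QNT$, is the \emph{rate} $t_j(D)$.

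{\bf Rate Assignment:} For $x\in[0,1]$ and $E\subseteq\Oc$, obtain $\psi_x(E)$ from the product $\pi_\Oc(E)$ by replacing $1-p_i$ with $-p_i/2$ for each $i\in E$ with $\gamma_i>x$. Put
\[
b(E)=\int_0^1\big(\pi_\Oc(E)-\psi_x(E)\big)\,dx.
\]
The outer sides are silent. For $j\in\Cc$ and $D\subseteq\Cc$, we use
\begin{equation}\label{eq:rates}
t_j(E\cup D)=\big(b(E)+\psi_0(E)\,\tau_{|D|}\big)\,\alpha_j(D)\,\pi_\Cc(D)
\end{equation}
with one of two rules.
\begin{itemize}
\item \emph{Rule 1, for any core:} $\alpha_j(D)=\alpha_j$ and $\tau_0=\cdots=\tau_n=h$.
\item \emph{Rule 2, for a core whose sides all have length $m$:} $\alpha_j(D)$ is the uniform distribution on $j\in\Cc\setminus D$, or on $j\in\Cc$ if $D=\Cc$. Further, $\tau_0=0$, $\tau_n=\frac n{2n-1}$, and
\begin{equation}\label{eq:tau}
2\tau_a+\frac{n-a}{(n-a+1)(m-1)}\,\tau_{a-1}=1,\qquad1\le a<n.
\end{equation}
\end{itemize}

\subsection{General Achievable Scheme for Product Networks}\label{sec:layered}

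{\bf Cluster Encoding:} Consider one cluster $\Kc$ and drop its subscript. Let $\Ec$ list its pairs $(R,U)$, where $U=R\cup S$, with their multiplicities. Let $V=\mathbb F^{\Ec}$, and let $M_U$ be the number of coordinates with group $U$. We map an array $v\in V^\nu$ to \emph{layers} $f_1(v),\ldots,f_\nu(v)\in V$. By splitting IVs, we may take $\nu$ and the multiplicities so that all counts below are integers.

Each group $U$ of size $a\ge1$ computes $\nu M_U(a-r)/a$ parity checks of its $\nu M_U$ symbols, using an MDS code. It writes them in two ways.
\begin{enumerate}
\item Each layer $t\le\nu\gamma(a)$ carries $M_U$ checks on the coordinates of $U$.
\item In each layer with $\nu\gamma(a-1)<t\le\nu\gamma(a)$, the coordinates of each smaller group are shared equally among the groups of size $a$ that contain it. On its share, $U$ writes an MDS codeword that encodes $\lambda_a=|\Ec|B(a-1)/\big(a\binom{|\Kc|}a\big)$ further checks.
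\end{enumerate}
Unused coordinates are zero, and $f_t=0$ for $t>\nu$.

This encoding needs only that $\Ec$ is permutation invariant and $|R|$ is constant. It therefore applies to the \emph{link} of a node $\ell$, which is the list of pairs with $\ell\in R$, with $\ell$ deleted. The link has level $u-1$ and replication $r-1$. We denote its index by $\tilde\Gamma$.

{\bf Layered Shuffle Method:} For each receiving cluster $i$ separately, divide the symbols of every IV among the nodes that computed it. Node $\ell$ gets $\nu_{i,\ell}$ symbols of each of its IVs. They form an array $v^{i,\ell}$ of $\nu_{i,\ell}$ vectors in $V_1\otimes\cdots\otimes V_P$, where the factor of $\ell$'s own cluster is replaced by its link. For generic scalars $\theta_i$, node $\ell$ computes
\begin{equation}\label{eq:superpose}
y^\ell_t=\sum_{i=1}^P\theta_if_{i,t}(v^{i,\ell}),
\end{equation}
where $f_{i,t}$ acts on the $i$-th factor only. It sends the coordinates of $y_t^\ell$ in a fixed basis of $\sum_iV_1\otimes\cdots\otimes\operatorname{im}f_{i,t}\otimes\cdots\otimes V_P$.

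\section{Achievable Communication Load and Optimality}\label{sec:load}

\subsection{Hypercuboids}

With the core given by (\ref{eq:water}), let
\[
\kappa=\prod_{i\in\Oc}\frac1{2m_i},\qquad\omega_a=\int_0^1\frac{y^{a-1}}{(2-y)^n}\,dy\quad(a\ge1),\qquad\omega_0=0.
\]
Put $c_a=a\omega_a$ for $a<n$ and $c_n=\frac n{2n-1}$. Recall that $G_\Oc$ is given by (\ref{eq:Gcuboid}).

\begin{theorem}\label{th:cuboid}
Consider any hypercuboid.
\begin{itemize}
\item[(a)] Rule 1 achieves $L_{\rm w}=G_\Oc+\kappa h$, and
\begin{equation}\label{eq:main}
L_{\rm w}-\frac1{r^2}\le L_{\rm w}-\frac\kappa{n^2}\le G_\Oc+\kappa\,\E[d\omega_d]\le L^*\le L_{\rm w}.
\end{equation}
\item[(b)] Suppose that all core sides have the same length $m$. Then Rule 2 achieves $L_{\rm e}=G_\Oc+\kappa\,\E c_d$, and
\[
L^*_{\rm lin}=L_{\rm e},\qquad0\le L_{\rm e}-L^*\le\frac\kappa{2n^2}\Big(1-\frac1m\Big)^n\le\Big(1-\frac1m\Big)^r.
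\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Achievability is proved in Appendix~\ref{app:ach}, and the lower bounds in Appendices~\ref{app:rec} and~\ref{app:core}.
\end{IEEEproof}

\begin{remark}
Let the shortest length $m$ occur $n_0$ times, and let $m'$ be the next length. The core consists of these $n_0$ sides exactly when their $\alpha_i$, evaluated at $h=\frac{m'-1}{2m'-1}$, sum to at least $1$. This is the condition
\[
n_0\ge\frac{m(m'-1)}{m'-m}.
\]
Thus (b) applies whenever $n_0\ge m^2$, whatever the other sides are.
\end{remark}

\subsection{Product Networks}

\begin{theorem}\label{th:product}
Consider any product network.
\begin{itemize}
\item[(a)] If $r\ge2$, then $G\le L^*\le\frac r{r-1}G$.
\item[(b)] Suppose that some cluster $j$ satisfies
\begin{equation}\label{eq:strong}
\frac{\E u_j-r_j}{\E u_j-1}\le\gamma_i\big(\max\{r_i+1,s_i\}\big)\quad\text{for all }i\ne j.
\end{equation}
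Then a linear shuffle in which only cluster $j$ transmits is optimal among all shuffles, and
\begin{equation}\label{eq:exact}
L^*=G_{[P]\setminus j}+\E\Big[\frac{u_j-r_j}{u_j-1}\Big]\prod_{i\ne j}\frac{\Pr(u_i=r_i)}{r_i+1}.
\end{equation}
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:product}.
\end{IEEEproof}

\begin{remark}
For $P=1$, (\ref{eq:exact}) is the load of \cite{li}. If some cluster has no functions, for example a master node, then (\ref{eq:strong}) holds and $L^*=G$. Such a helper is not necessary. For two clusters with $(|\Kc_i|,r_i,s_i)=(4,2,2)$ and $(6,3,1)$, condition (\ref{eq:strong}) reads $\frac15\le\frac27$, and $L^*=\frac{11}{36}+\frac16\cdot\frac1{18}=\frac{17}{54}$.
\end{remark}

\section{Discussions}\label{sec:disc}

The table compares Theorem~\ref{th:cuboid} with earlier bounds. The first network is Example 3 of \cite{wcj}. The second satisfies Theorem~\ref{th:cuboid}(b), with $L^*_{\rm lin}=1089/2560$.

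\begin{center}
\begin{tabular}{|c|ccc|cc|}
\hline
&\multicolumn{3}{c|}{lower bounds}&\multicolumn{2}{c|}{achievable loads}\\
sides&\cite{wcj}&\cite{li,yu}&Theorem~\ref{th:cuboid}&Theorem~\ref{th:cuboid}&\cite{wcj}\\
\hline
$(4,2,2)$&0.3945&0.4354&0.4445&0.4667&0.4875\\
$(4,2,2,2)$&0.3955&0.4066&0.4250&0.4254&0.4938\\
\hline
\end{tabular}
\end{center}

In large networks, the nodes with the least storage set the load.

\begin{corollary}\label{cor}
The following hold for hypercuboids.
\begin{itemize}
\item[(a)] If $m_1$ is fixed and the number of sides of length $m_1$ tends to infinity, then $L^*\to\frac{m_1-1}{2m_1-1}$, while $L_{\rm c}\to\frac12$.
\item[(b)] Let $K=mr$ with an integer $m\ge2$ and $r>m(2m-1)$. Every heterogeneous hypercuboid with these $K$ and $r$ has strictly larger $L^*$ than the homogeneous one.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
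\end{IEEEproof}

For fixed $K$ and $r$, both products in (\ref{eq:Lc}) are largest when the sides are equal, so heterogeneity lowers $L_{\rm c}$. Part (b) shows that optimal shuffling reverses this comparison when $r$ is large. It does not address the regime of fixed $r$ and large $K$, in which \cite{wcj} compares heterogeneous designs numerically.

\section{Conclusion}\label{sec:concl}

We determined the optimal shuffle load of every cascaded hypercuboid within $1/r^2$, and its optimal linear load when the core sides are equal. For product networks we obtained a factor of $r/(r-1)$, and the exact load under (\ref{eq:strong}). We have not found the exact load for cores with unequal sides, and we do not know whether nonlinear shuffles can use the small gap in Theorem~\ref{th:cuboid}(b). Our shuffles also need finer splitting of IVs and larger fields than that of \cite{wcj}.

\appendices

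\section{Achievability in Theorem~\ref{th:cuboid}}\label{app:ach}

Put $t(D)=\sum_jt_j(D)$. For $i\in D$, define the \emph{supply}
\[
q_i(D)=2t(D)-t_i(D)+t(D\setminus i)-t_i(D\setminus i).
\]
A \emph{down-set} is a family of sets containing $i$ that is closed under taking subsets containing $i$.

\begin{lemma}\label{lem:hall}
Let the rates be nonnegative and rational. If, for every $i$, the sum of $q_i-\pi$ over every down-set is nonnegative, then the Nested Group Shuffle is decodable over a large enough field of characteristic $2$.
\end{lemma}
\begin{IEEEproof}
A node $k\in\Kc_i$ keeps the symbols that other nodes send for groups containing $k$. These involve only IVs that $k$ computes or requests. Summed over $k\in\Kc_i$, the kept symbols of directions $D$ and $D\setminus i$ amount to $q_i(D)$, and the requests of direction $D$ amount to $\pi(D)$. By max-flow min-cut, the hypothesis lets us move supply from sets to their supersets so that every $D'\ni i$ receives at least $\pi(D')$.

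Take a kept symbol of direction $D$ or $D\setminus i$, with group $U$ and sender $\ell$, and let $D'\supseteq D$. Enlarge $U$ to a group of direction $D'$. Since $k\ne\ell$, this group has an IV that is computed by $\ell$ and requested by $k$. Divide the unit weight of each kept symbol among the directions $D'$ as the flow prescribes. Then divide it equally among the symbols of direction $D'$ that it involves and that $k$ requests.

The permutations within sides that fix $k$ are transitive on the IVs of direction $D'$ requested by $k$. So all their symbols receive the same weight, which is at least $1$. By Hall's theorem, the requested symbols can be matched to distinct equations that involve them. The coefficients are distinct indeterminates, so the corresponding minor is a nonzero polynomial. Over a large field, these minors are simultaneously nonzero for all nodes.
\end{IEEEproof}

{\bf The core alone.} Let $q^z_i$ and $q^\tau_i$ be the supplies, within the core, of the rates $z_j(D)=\alpha_j(D)\pi_\Cc(D)$ and $\tau_{|D|}z_j(D)$. We claim that
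\begin{equation}\label{eq:claims}
q_i^\tau=\pi_\Cc,\qquad hq_i^z-\pi_\Cc\ \text{has a nonnegative sum on every down-set.}
\end{equation}
Under Rule 1, $q_i^z(D)/\pi_\Cc(D)=(2-p_i-\alpha_i)/(1-p_i)=1/h$, which gives both claims.

Under Rule 2, the first claim is the definition of $\tau$. For $|D|=a$, the ratio $q_i^z(D)/\pi_\Cc(D)$ is $2+\frac{n-a}{(n-a+1)(m-1)}$ if $a<n$, and $2-\frac1n$ if $a=n$. It decreases in $a$. A group with $|D|=a$ has $n+a-1$ receivers for each symbol. Hence the total of $hq_i^z(D)$ over $i$ and $D$ is $h(n-1+\E d)=\E d$, which is the total request. By symmetry the totals also agree for each $i$. The surplus accumulated up to each size $a$ is therefore nonnegative. Passing it equally to the supersets of size $a+1$ covers all requests, which proves the second claim.

{\bf The whole hypercuboid.} Since $p_i/2\le1-p_i$, we have $|\psi_x|\le\pi_\Oc$. Also $\psi_x=\psi_0$ for $x<h$. Hence
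\begin{equation}\label{eq:b}
b(E)\ge h\big(\pi_\Oc(E)-\psi_0(E)\big)\ge0.
\end{equation}
If $\psi_0(E)<0$, then $\pi_\Oc(E)\ge2|\psi_0(E)|$, so $b(E)\ge3h|\psi_0(E)|\ge|\psi_0(E)|$. As $0\le\tau_a\le1$, the rates (\ref{eq:rates}) are nonnegative. They are also rational.

For a core side $i\in D$, (\ref{eq:claims}) and (\ref{eq:b}) give
\[
(q_i-\pi)(E\cup D)\ge\big(\pi_\Oc(E)-\psi_0(E)\big)\big(hq^z_i(D)-\pi_\Cc(D)\big).
\]
For each fixed $E$, a down-set restricts to a down-set of the core. So the condition of Lemma~\ref{lem:hall} holds for $i$.

For an outer side $i\in E$, we have $2\psi_x(E)+\psi_x(E\setminus i)=0$ for $x<\gamma_i$. The terms containing $\tau$ therefore cancel, and
\[
\frac{q_i(E\cup D)}{\pi_\Cc(D)}=2b(E)+b(E\setminus i)\ge\gamma_i\big(2\pi_\Oc(E)+\pi_\Oc(E\setminus i)\big)=\pi_\Oc(E).
\]
Thus both rules are decodable.

{\bf The load.} We have $\sum_E\psi_x(E)=\Pr(\max_{i\in\Oc}\Gamma_i\le x)$. So $\sum_Eb(E)=G_\Oc$ and $\sum_E\psi_0(E)=\kappa$, and the load is $G_\Oc+\kappa\,\E\tau_d$. Under Rule 1 this is $L_{\rm w}$.

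Integrating the derivative of $y^a(2-y)^{1-n}$ gives
\begin{equation}\label{eq:omega}
2a\omega_a+(n-a-1)\omega_{a+1}=1\quad(a\ge1),\qquad(n-1)\omega_1=1-2^{1-n}.
\end{equation}
Under Rule 2, put $\bar t_a=\tau_a\Pr(d=a)$. Then (\ref{eq:tau}) reads $2a\bar t_a+(n-a)\bar t_{a-1}=a\Pr(d=a)$. Multiply by $\omega_a$ and sum over $1\le a<n$. By (\ref{eq:omega}), $\sum_{a<n}\bar t_a=\sum_{a<n}c_a\Pr(d=a)$. Since $\tau_n=c_n$, the load is $L_{\rm e}$.

\section{A Recursive Converse for Product Networks}\label{app:rec}

Fix a shuffle of load $L$ with transcript $X=(X_1,X_2,\ldots)$. All entropies and amounts of IVs are divided by $QNT$. For a set $\Vc$ of IVs, let $\Vc^c$ denote the values of all other IVs. Define
\[
g(\Vc)=H(X\mid\Vc^c),\qquad g^k(\Vc)=\sum_{t:\ k\text{ sends }X_t}H(X_t\mid X_{<t},\Vc^c).
\]
Let $\Vc^{-k}$ be the IVs of $\Vc$ whose group omits $k$, and let $\mathrm{req}_k(\Vc)$ be the amount of $\Vc$ that $k$ requests. We use only three properties.
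\begin{itemize}
\item[(P1)] $g$ is monotone and submodular, $g(\emptyset)=0$ and $g\le L$.
\item[(P2)] Each $g^k$ is nonnegative and monotone, and $g\le\sum_kg^k$.
\item[(P3)] $g(\Vc)-g(\Vc^{-k})\ge\mathrm{req}_k(\Vc)+g^k(\Vc)$.
\end{itemize}
Submodularity holds because the IVs are independent, so that $g(\Vc)$ differs from $H(\Vc^c\mid X)$ by a modular function. Property (P2) follows from the chain rule. For (P3), let $\Vc'$ be the part of $\Vc$ that $k$ has not computed. Decodability gives $g(\Vc')=g(\Vc^{-k})+\mathrm{req}_k(\Vc)$. Since $g^k(\Vc')=0$, the chain rule also gives $g(\Vc')\le g(\Vc)-g^k(\Vc)$.

Write $g_i=\sum_{k\in\Kc_i}g^k$.

\begin{lemma}\label{lem:rec}
Suppose that $u_i\le a$ on $\Vc$, and let $\Vc_{\le b}$ be the part of $\Vc$ with $u_i\le b$. Every submodular $f$ with $f(\emptyset)=0$ satisfies
\begin{equation}\label{eq:han}
\sum_{k\in\Kc_i}\big(f(\Vc)-f(\Vc^{-k})\big)\le af(\Vc)-\sum_{b=0}^{a-1}f(\Vc_{\le b}).
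\end{equation}
Consequently,
\begin{equation}\label{eq:rec}
a\,g(\Vc)\ge\sum_{b=0}^{a-1}g(\Vc_{\le b})+g_i(\Vc)+\sum_{k\in\Kc_i}\mathrm{req}_k(\Vc).
\end{equation}
\end{lemma}
\begin{IEEEproof}
List the IVs of $\Vc$ by increasing $u_i$, and let $\Delta(v)$ be the increase of $f$ when $v$ is added. By submodularity, $f(\Vc^{-k})\ge\sum_{v\in\Vc^{-k}}\Delta(v)$; this is the greedy inequality of \cite{edmonds}. The left side of (\ref{eq:han}) is thus at most $\sum_vu_i(v)\Delta(v)$, which equals the right side. Adding (P3) over $\Kc_i$ gives (\ref{eq:rec}).
\end{IEEEproof}

\begin{lemma}\label{lem:peel}
For any $\Oc\subseteq[P]$, let $\Vc_0$ be the IVs with $u_i=r_i$ for all $i\in\Oc$, and let $e=\sum_{i\in\Oc}g_i(\Vc_0)$. Then
\[
L\ge G_\Oc+\big(g(\Vc_0)+e\big)\prod_{i\in\Oc}\frac1{r_i+1}.
\]
\end{lemma}
\begin{IEEEproof}
Let $\Phi_i(a,x)$ equal $F_i(a)$ if $x\ge\gamma_i(a)$, and $\Pr(\Gamma_i\le x)$ otherwise. Then
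\begin{equation}\label{eq:Phi}
a\Phi_i(a,x)-\sum_{b<a}\Phi_i(b,x)=B_i(a)\mathbf 1\{x\ge\gamma_i(a)\}.
\end{equation}
For $x\ge\gamma_i(a)$ this is summation by parts. Otherwise, let $c\le a$ be least with $\gamma_i(c)>x$. The left side is then $c\Pr(\Gamma_i\le x)-\sum_{b<c}F_i(b)$, which vanishes by (\ref{eq:cdf}).

For $\mathbf a=(a_i)_{i\in\Oc}$, let $g(\mathbf a)$ be the value of $g$ on the IVs with $u_i\le a_i$ for all $i\in\Oc$. Put
\[
G(\mathbf a)=\int_0^1\Big(\prod_{i\in\Oc}F_i(a_i)-\prod_{i\in\Oc}\Phi_i(a_i,x)\Big)dx.
\]
Both quantities vanish if some $a_i<r_i$. Let $i$ maximize $\gamma_i(a_i)$, and let $\mathbf a|b$ denote $\mathbf a$ with $a_i$ replaced by $b$. For $x\ge\gamma_i(a_i)$, every $\Phi_j(a_j,x)$ equals $F_j(a_j)$. So (\ref{eq:Phi}) gives
\begin{equation}\label{eq:bellman}
a_iG(\mathbf a)-\sum_{b<a_i}G(\mathbf a|b)=W_i(a_i)\prod_{j\in\Oc\setminus i}F_j(a_j).
\end{equation}
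The right side is the request term in (\ref{eq:rec}).

Suppose that $a_j\ge r_j$ for all $j\in\Oc$. Let $J=\{j:a_j>r_j\}$ and $\beta=\prod_{j\in J}(r_j+1)^{-1}$. We show by induction on $\sum_ja_j$ that
\[
g(\mathbf a)-G(\mathbf a)\ge\beta\Big(g(\Vc_0)+\sum_{j\in J}g_j(\Vc_0)\Big).
\]
If $J=\emptyset$, then $G(\mathbf a)=0$ and equality holds. Otherwise we may choose the maximizer $i$ in $J$, because $\gamma_j(r_j)=0$. Subtract (\ref{eq:bellman}) from (\ref{eq:rec}) and apply the induction hypothesis to $b=r_i,\ldots,a_i-1$. The terms $g(\Vc_0)$ and $g_j(\Vc_0)$ with $j\in J\setminus i$ get the coefficient $(r_i+1)\beta+(a_i-r_i-1)\beta=a_i\beta$. By monotonicity, $g_i(\Vc_0)$ gets $1+(a_i-r_i-1)\beta\ge a_i\beta$. Dividing by $a_i$ completes the induction. The choice $a_j=|\Kc_j|+1$ gives the lemma.
\end{IEEEproof}

\section{Lower Bounds in Theorem~\ref{th:cuboid}}\label{app:core}

Apply Lemma~\ref{lem:peel} to the outer sides. The set $\Vc_0$ has size $\rho=\prod_{i\in\Oc}p_i$, so
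\begin{equation}\label{eq:peeled}
L\ge G_\Oc+\frac\kappa\rho\big(g(\Vc_0)+e\big).
\end{equation}
We identify $A\subseteq\Cc$ with the set of IVs of direction $D\subseteq A$. In particular, $\Cc$ stands for $\Vc_0$. In expectations, $D$ now has the law $\pi_\Cc$. By (\ref{eq:rec}) and (P2), the following quantities are nonnegative:
\begin{align*}
\sigma_i(A)&=2g(A)-g(A\setminus i)-g_i(A)-\rho\Pr(i\in D\subseteq A)\qquad(i\in A),\\
\zeta(A)&=\sum_{j=1}^rg_j(A)-g(A),\\
\Sigma(A)&=\zeta(A)+\sum_{i\in\Cc}\big(\sigma_i(A\cup i)+g_i(A\cup i)-g_i(A)\big).
\end{align*}

\subsection{Arbitrary Shuffles}

Let $A$ contain each core side independently with probability $y$, and put $\bar g(y)=\E g(A)$. With $\partial_i=\E[g(A\cup i)-g(A\setminus i)]$, we have
\[
\bar g'=\sum_{i\in\Cc}\partial_i,\qquad\E[2g(A\cup i)-g(A\setminus i)]=\bar g+(2-y)\partial_i.
\]
Taking the expectation of $\Sigma(A)$, and using $\sum_{j\in\Oc}g_j(A)\le e$, gives
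\[
(n-1)\bar g+(2-y)\bar g'\ge\rho\,\E[dy^{d-1}]-e+\E\Sigma(A).
\]
After multiplication by $(2-y)^{-n}$, the left side is the derivative of $(2-y)^{1-n}\bar g$. Integrate over $[0,1]$, use $\bar g(0)\ge0$, and keep only the sets $A=\Cc\setminus j$ in the last term. We obtain
\begin{equation}\label{eq:ode}
g(\Vc_0)+\omega_1e\ge\rho\,\E[d\omega_d]+(\omega_n-\omega_{n+1})\sum_{j\in\Cc}\Sigma(\Cc\setminus j).
\end{equation}
Since $\omega_1\le\frac12$, (\ref{eq:peeled}) gives $L^*\ge G_\Oc+\kappa\,\E[d\omega_d]$.

We next compare this bound with $L_{\rm w}$. Under Rule 1, $\pi_\Cc(D)=hq_i^z(D)$ for $i\in D$. Multiply by $\omega_{|D|}$ and sum over $i$ and $D$. With $\alpha_D=\sum_{i\in D}\alpha_i$, this gives
\[
\E[d\omega_d]=h\,\E\big[2d\omega_d+(n-d-1)\omega_{d+1}-\alpha_D(\omega_d-\omega_{d+1})\big].
\]
By (\ref{eq:omega}),
\[
h-\E[d\omega_d]=h\Big(2^{1-n}\Pr(d=0)+\int_0^1\frac{1-y}{(2-y)^n}\,\E[\alpha_Dy^{d-1}]\,dy\Big).
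\]
As $p_i\le\frac12$, we have $\Pr(d=0)\le2^{-n}$ and $\E[\alpha_Dy^{d-1}]\le\big(\frac{1+y}2\big)^{n-1}$. For $x=1-y\in[0,1]$, we have $\frac{1-x/2}{1+x}\le\exp(-4x/3)$ and $\frac1{1+x}\le\exp(-2x/3)$. The integral is therefore at most
\[
\int_0^\infty x\exp\Big(-\frac{(4n-2)x}3\Big)dx=\frac9{(4n-2)^2}\le\frac1{n^2}.
\]
Since $2^{1-2n}\le\frac1{2n^2}$ and $h\le\frac23$, we get $h-\E[d\omega_d]\le n^{-2}$. Finally, $\kappa\le4^{n-r}$ and $2^{r-n}n\ge r$. This proves (\ref{eq:main}).

For part (b), (\ref{eq:omega}) with $a=n$ gives
\[
\epsilon:=c_n-n\omega_n=\frac n{2n-1}(\omega_n-\omega_{n+1})\le\frac n{2n-1}\int_0^1y^{n-1}(1-y)\,dy\le\frac1{2n^2}.
\]
Hence $L_{\rm e}-L^*\le\kappa\epsilon\Pr(d=n)$. The stated bounds follow, since $\Pr(d=n)=(1-1/m)^n$ and $\kappa\le(1-1/m)^{r-n}$.

\subsection{Linear Shuffles}

Removing from each linear message its dependence on earlier messages leaves their span unchanged. So we may assume that node $k$ sends a space $\mathsf X^k$ of linear forms in its own IVs. Put $\mathsf X_i=\sum_{k\in\Kc_i}\mathsf X^k$ and $\mathsf X=\sum_i\mathsf X_i$.

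Redefine $g(\Vc)$ and $g^k(\Vc)$ as the normalized dimensions of the restrictions of $\mathsf X$ and $\mathsf X^k$ to $\Vc$. Properties (P1) and (P2) still hold. So does (P3), because $\mathsf X^k|_\Vc$ lies in the kernel of the further restriction to $\Vc'$. Thus (\ref{eq:peeled}) and (\ref{eq:ode}) remain valid. The nodes of one side compute disjoint sets of IVs, so $g_i(\Vc)=\dim\mathsf X_i|_\Vc$.

From now on, restrict all forms to $\Vc_0$. Write $A_j=\Cc\setminus j$ and $\delta_j=g_j(\Cc)-g_j(A_j)$. Fix $i\in\Cc$, let $j$ range over $\Cc\setminus i$, and define
\[
\mathsf Z=\{\phi\in\mathsf X:\ \phi|_{A_j}\in\mathsf X_i|_{A_j}\text{ for all }j\}\supseteq\mathsf X_i.
\]

We first bound $\mathsf Z$ from above. Consider the space of tuples $(\phi_l)_{l\in[r]\setminus i}$ with $\phi_l\in\mathsf X_l$ and sum in $\mathsf Z$. It maps onto $\mathsf Z/\mathsf X_i$. The restriction of such a tuple to $A_j$ extends to a linear relation among the spaces $\mathsf X_1|_{A_j},\ldots,\mathsf X_r|_{A_j}$. These relations have dimension $\zeta(A_j)$. If the restriction of the tuple vanishes for every $j$, then in particular $\phi_j|_{A_j}=0$. Such tuples have dimension at most $\sum_j\delta_j+e$. Therefore
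\begin{equation}\label{eq:Zup}
\dim\mathsf Z\le g_i(\Cc)+\sum_j\big(\zeta(A_j)+\delta_j\big)+e.
\end{equation}

For $k\in\Kc_i$, let $\mathsf Y^k\subseteq\mathsf X$ consist of the forms supported on the IVs that $k$ computes and the IVs of direction $\Cc$ that it requests. By decodability, $\mathsf Y^k$ restricts onto all forms in the latter IVs, and the kernel contains $\mathsf X^k$. Hence
\[
\sum_{k\in\Kc_i}\dim\mathsf Y^k\ge g_i(\Cc)+\rho\Pr(d=n).
\]
Every form in $\mathsf Y^k|_{A_j}$ is supported on IVs that $k$ computes, so
\[
\dim\big(\mathsf Y^k|_{A_j}\big/\mathsf X^k|_{A_j}\big)\le g(A_j)-g(A_j^{-k})-\mathrm{req}_k(A_j)-g^k(A_j).
\]
By (\ref{eq:han}), these numbers sum over $k$ to at most $\sigma_i(A_j)$. It follows that
\[
g_i(\Cc)+\rho\Pr(d=n)-\sum_j\sigma_i(A_j)\le\sum_{k\in\Kc_i}\dim(\mathsf Y^k\cap\mathsf Z)\le2\dim\mathsf Z-g_i(A_i).
\]
The last step is (\ref{eq:han}) for $f(\Vc)=\dim\mathsf Z|_\Vc$. It uses that $\mathsf Y^k$ vanishes on $\Vc_0^{-k}$ and that $f(A_i)\ge g_i(A_i)$. Substituting (\ref{eq:Zup}),
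\[
\rho\Pr(d=n)\le\delta_i+\sum_j\big(\sigma_i(A_j)+2\zeta(A_j)+2\delta_j\big)+2e.
\]
Summing over $i\in\Cc$ gives
\[
n\big(\rho\Pr(d=n)-2e\big)\le(2n-1)\sum_{j\in\Cc}\Sigma(A_j).
\]
Now (\ref{eq:ode}) yields $g(\Vc_0)+(\omega_1+2\epsilon)e\ge\rho\,\E c_d$. Since $\omega_1+2\epsilon\le1$, (\ref{eq:peeled}) gives $L^*_{\rm lin}\ge L_{\rm e}$.

\section{Proof of Theorem~\ref{th:product}}\label{app:product}

{\bf One cluster.} Fix a group $U$ of size $a$. By symmetry and double counting, each $k\in U$ belongs to the groups of exactly $\lambda_a$ coordinates in the share of $U$. So $k$ can read all checks of $U$ from coordinates whose groups contain $k$. The number of checks written is
\[
\nu\gamma(a)M_U+\nu\big(\gamma(a)-\gamma(a-1)\big)\lambda_a=\frac{\nu|\Ec|\big(W(a)-W(a-1)\big)}{a\binom{|\Kc|}a}=\nu M_U\frac{a-r}a.
\]
This is the number of symbols of $U$ that $k$ lacks, so it recovers them. Since $\gamma$ is nondecreasing, no coordinate of a layer is used twice.

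Let $\Pi_k$ project onto the coordinates whose groups contain $k$. A coordinate of group $U'$ carries only checks of a group $U\supseteq U'$. Hence $\Pi_kf_t(v)$ depends only on $\Pi_kv$.

If $\nu\gamma(a-1)<t\le\nu\gamma(a)$, the rank of $f_t$ is at most $|\Ec|\big(\Pr(u\ge a)+B(a-1)/a\big)$. Layers with $t>\nu\gamma(|\Kc|)$ are zero. By (\ref{eq:cdf}), for every $t\ge1$,
\begin{equation}\label{eq:codim}
\dim(V/\operatorname{im}f_t)\ge|\Ec|\Pr(\nu\Gamma<t).
\end{equation}

{\bf Superposition.} Let $k\in\Kc_i$. The projection $\Pi_k$ acts on the $i$-th factor, so it commutes with the maps $f_{j,t}$ for $j\ne i$. Thus the vectors $\Pi_ky_t^\ell$, for $\ell\ne k$, involve only IVs that $k$ computes or requests. They determine its requests when $\theta_i=1$ and all other $\theta_j$ vanish. Some maximal minor of its linear system is therefore a nonzero polynomial in $\theta$. Over a large field of characteristic $2$, one choice of $\theta$ serves all nodes.

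The quotient by the subspace containing $y_t^\ell$ is $\bigotimes_i(V_i/\operatorname{im}f_{i,t})$. Use (\ref{eq:codim}) and sum over $t$. For each of its IVs, a sender $\ell\in\Kc_j$ then transmits at most
\begin{equation}\label{eq:cost}
\E\max\Big(\nu_{j,\ell}\tilde\Gamma_j,\ \max_{i\ne j}\nu_{i,\ell}\Gamma_i\Big)
\end{equation}
symbols. The link has $\tilde\gamma_j(a-1)=W_j(a)/\big(B_j(a)-F_j(a)\big)$.

{\bf Part (a).} Lemma~\ref{lem:peel} with $\Oc=[P]$ gives $L^*\ge G$. For the upper bound, give each IV $(r-1)\nu$ symbols. Put $\nu_{i,\ell}=\nu$ for $\ell\notin\Kc_i$, and $\nu_{i,\ell}=\nu(r_i-1)/r_i$ for $\ell\in\Kc_i$. These numbers sum to $(r-1)\nu$ over the nodes that compute an IV.

Since $B_j\ge r_jF_j$, we have $\frac{r_j-1}{r_j}\tilde\gamma_j(a-1)\le\gamma_j(a)$. Also $1+\lfloor(u_j-1)/\xi_j\rfloor\le\lfloor u_j/\xi_j\rfloor$. Hence $\frac{r_j-1}{r_j}\tilde\Gamma_j\le\Gamma_j$, and (\ref{eq:cost}) is at most $\nu G$. Each IV has $r$ senders, so the load is at most $\frac r{r-1}G$.

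{\bf Part (b), achievability.} Put $\Oc=[P]\setminus j$, and divide each IV equally among the $r_j$ nodes of $\Kc_j$ that compute it. By (\ref{eq:cost}), the load is at most $\E\max(\tilde\Gamma_j,\max_{i\in\Oc}\Gamma_i)$. The left side of (\ref{eq:strong}) bounds $\tilde\Gamma_j$ from above, and the right side bounds every positive value of $\Gamma_i$ from below. So this expectation equals
\[
G_\Oc+\E\tilde\Gamma_j\prod_{i\in\Oc}\Pr(\Gamma_i=0).
\]
Apply (\ref{eq:bellman}) to the link alone and subtract the equations for consecutive levels. This gives $a\big(G(a)-G(a-1)\big)=(a+1-r_j)\Pr(u_j=a+1)$ for $a\ge1$, and so $\E\tilde\Gamma_j=\E\frac{u_j-r_j}{u_j-1}$.

If this number is zero, we have (\ref{eq:exact}). Otherwise, (\ref{eq:strong}) shows that every cluster has requests. The possible values of $u_i$ form an interval of integers, so (\ref{eq:cdf}) gives $\Pr(\Gamma_i=0)=\Pr(u_i=r_i)/(r_i+1)$. Again we have (\ref{eq:exact}).

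{\bf Part (b), converse.} Apply Lemma~\ref{lem:peel} with the same $\Oc$. The set $\Vc_0$ has size $\rho=\prod_{i\in\Oc}\Pr(u_i=r_i)$. List its IVs by increasing $u_j$, and let $\Delta_b\ge0$ be the increase of $g$ on level $b\ge1$. On subsets of $\Vc_0$, (P2) gives $g_j\ge g-e$. Hence (\ref{eq:rec}) yields
\[
\sum_{b=1}^a(b-1)\Delta_b+e\ge\rho\,W_j(a).
\]
Multiply by $\frac1{a-1}-\frac1a$ and sum over all $a\ge2$. We obtain $g(\Vc_0)+e\ge\rho\,\E\frac{u_j-r_j}{u_j-1}$. Lemma~\ref{lem:peel} now gives the matching lower bound.

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

If $n_1$ sides have length $m_1$, then $\gamma_1\big(1-(2m_1)^{-n_1}\big)\le G\le\gamma_1$. Part (a) follows from Theorem~\ref{th:product}(a) and (\ref{eq:Lc}).

For (b), consider a heterogeneous hypercuboid, so that $m_1\ge m+1$. We claim that $m_2(m_1-m)\ge m$. This is clear if $m_2\ge m$. Otherwise $m_1-m\ge(r-1)(m-m_2)\ge2(m-m_2)$, and $2m_2(m-m_2)\ge2(m-1)\ge m$. The first two terms of (\ref{eq:Gcuboid}) now give
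\[
L^*\ge\frac12-\frac{m_2+1}{4m_1m_2}\ge\frac{2m-1}{4m}.
\]
For the homogeneous hypercuboid, Theorem~\ref{th:cuboid}(a) gives $L^*\le h=\frac{r(m-1)}{r(2m-1)-m}$. This is smaller than $\frac{2m-1}{4m}$ exactly when $r>m(2m-1)$.

\end{document}
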